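# A SHORT PROOF OF THE ROSEN–KREUSER CONVERGENCE THEOREM, WITH CORRECTED HYPOTHESES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Rosen–Kreuser algorithm for convex programs minimizes the Lagrangian over successive linearizations of the constraints. Its Kantorovich-type convergence theorem is false as printed. We prove all of the theorem's conclusions, with the original constants, under three conditions that the original proof uses but the statement omits: a uniform lower bound on the curvature of the constraints, nonnegative multipliers, and iterates that satisfy no constraint strictly. The proof rests on a level-set estimate and an angle inequality. It also shows that the third condition is unnecessary when the linearized constraints are imposed as equations.

## 1. INTRODUCTION

Linearly constrained Lagrangian methods originate with [Rosen, Kreuser, 72] and [Robinson, 72]. Robinson proved that his method converges R-quadratically from points close enough to a solution. Rosen and Kreuser made stronger assumptions and stated an explicit result: if a computable quantity $\theta(x^0)$ is at most $1/(2\omega)$, then their iterates converge quadratically to the optimum, which lies within $1/\omega$ of $x^0$.

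Later local analyses use perturbation theory for Kuhn–Tucker points [Robinson, 74] or abstract Newton schemes [Izmailov, Kurennoy, 13]. Globally convergent relatives of the method appear in [Hager, 87] and [Friedlander, Saunders, 05]. We know of no second proof of the explicit estimates of Rosen and Kreuser.

Their statement needs correction. Its proof uses three facts that do not follow from its hypotheses:

- The constraint Hessians satisfy a uniform lower bound (2.4.3 below).
- The multipliers $\lambda^k$ are nonnegative.
- No iterate satisfies a constraint strictly.

Section 4 shows that each can fail, and the conclusion with it. In particular, the iterates can stall at a nonoptimal point from starts arbitrarily near the solution.

With these three conditions supplied, we prove every conclusion for the original algorithm and the original constants. The same argument describes what happens when the third condition fails. It also covers an equality-constrained form of the algorithm, which does not need that condition.

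Two observations shorten the proof. First, one level set of the Lagrangian lies within distance $\theta(x^k)$ of $x^k$. This gives existence, localization and the step bound together. Second, the gradients of the subproblem's objective at $x^k$ and $x^{k+1}$ make an angle of at least $90^\circ$, so the second is no longer than their difference. This gives the quadratic estimate, with $\omega/4$ in place of $\omega$.

The function $\theta$, the plan of bounding it above and below by steps, the comparison point $\hat x^k$, and the use of the change in the Jacobian to bound the new gradient are due to Rosen and Kreuser. The closing summation is the usual one for Newton's method [Kantorovich, Akilov, 64]. We quote only elementary calculus and the Kuhn–Tucker conditions for linear constraints.

## 2. THE ALGORITHM AND ASSUMPTIONS

### 2.1 The Problem

Let $\phi_0,\dots,\phi_m$ be convex and differentiable on $E^n$, with $1\le m\le n$, and put $\phi=(\phi_1,\dots,\phi_m)'$. We seek a solution $x^*$, with multipliers $\lambda^*$, of

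$$\min\ \phi_0(x)\quad\text{subject to}\quad \phi(x)\le 0 .$$

As in the original proof, there are no separate linear constraints. Rosen and Kreuser also suppose that $\phi(x^0)>0$, $\phi(x^*)=0$ and $\lambda^*>0$. Our proof does not use this, but our counterexamples satisfy it.

### 2.2 Definitions

Norms are Euclidean and a prime denotes transposition. Let $J(x)$ have columns $\nabla\phi_1(x),\dots,\nabla\phi_m(x)$, let $J^\dagger=(J'J)^{-1}J'$, and put

$$\psi(x,\lambda)=\phi_0(x)+\lambda'\phi(x),\qquad h^k(x)=\phi(x^k)+J'(x^k)(x-x^k).$$

Derivatives of $\psi$ are taken in $x$. We treat two forms of the algorithm together.

| | multiplier cone $K$ | linearized constraints | violation $v(x)$ |
|---|---|---|---|
| Form I | $\{\lambda\in E^m:\lambda\ge0\}$ | $h^k(x)\le0$ | $\max(\phi(x),0)$, componentwise |
| Form E | $E^m$ | $h^k(x)=0$ | $\phi(x)$ |

Where $J(x)$ has rank $m$, let $\lambda(x)$ minimize $\|\nabla\psi(x,\lambda)\|$ over $\lambda\in K$, and put

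$$g(x)=\nabla\psi(x,\lambda(x)),\qquad \hat x=x-J^\dagger(x)'\,v(x).$$

Finally, $\tilde x$ denotes a zero of $\nabla\psi(\cdot,\lambda(x))$.

### 2.3 The Algorithm

Starting from $x^0$, repeat the following for $k=0,1,\dots$

**Step 1:** Set $\lambda^k=\lambda(x^k)$.

**Step 2:** Let $x^{k+1}$ minimize $\psi(\cdot,\lambda^k)$ subject to the linearized constraints.

We omit the stopping test, which only truncates the sequence.

**Remark 2.3.1.** The algorithm printed by Rosen and Kreuser imposes $h^k\le0$ and takes $\lambda^k=-J^\dagger\nabla\phi_0$. It leaves strictly satisfied constraints out of $J$, and negative multipliers out of the objective. It therefore coincides with Form I, and $v(x^k)=\phi(x^k)$, provided its iterates satisfy

$$\phi(x^k)\ge0\quad\text{and}\quad -J^\dagger(x^k)\nabla\phi_0(x^k)\ge0. \tag{P}$$

Their Lemma 3.1 uses the second inequality. Their Lemma 3.4 needs the first, since it treats an upper bound on $\phi_j(x^k)$ as a bound on $|\phi_j(x^k)|$.

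**Remark 2.3.2.** Both forms come from their paper. The multiplier rule of Form I is suggested in their Remark 2.3.3. When $\phi(x^0)\ge 0$ and the multipliers are positive, Form E is the extended algorithm of their Section 5.

### 2.4 Assumptions

On the ball $\Omega_0(\rho)=\{x:\|x-x^0\|\le\rho\}$, each $\phi_j$ is twice differentiable with Hessian $H_j$, and the following hold with positive constants:

$$\|(J'(x)J(x))^{-1}\|\le\beta^2, \tag{2.4.1}$$

$$\|H_j(x)\|\le\beta_H,\qquad j=0,\dots,m, \tag{2.4.2}$$

$$H_j(x)\succeq(\beta_H/C_H)\,I,\qquad j=1,\dots,m, \tag{2.4.3}$$

$$\|\nabla\phi_j(x)\|\le D,\qquad j=0,\dots,m, \tag{2.4.4}$$

$$\|\nabla\phi_0(x)\|\ge D/\sigma. \tag{2.4.5}$$

Only 2.4.3 differs from the original list. Rosen and Kreuser state $\operatorname{cond}H_j\le C_H$, but their Lemma 3.1 uses the bound written here. The constants are theirs:

$$M_1=\frac{\beta_H}{\sigma C_H},\qquad M_2=2m^{1/2}\beta D\beta_H,\qquad R=\frac{M_2}{M_1},\qquad \omega=5\beta M_1R^{5/2},$$

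$$\theta(x)=R^{1/2}\Big(\beta\|v(x)\|+\frac{2}{M_1}\|g(x)\|\Big).$$

By 2.4.1, $\|J^\dagger\|\le\beta$ and $\|u\|\le\beta\|Ju\|$ for all $u$. Taking $u$ to be a coordinate vector gives $\beta D\ge1$. Since also $\sigma\ge 1$ and $C_H\ge1$, we have

$$m^{1/2}\beta_H\le\tfrac12M_2,\qquad R\ge1. \tag{2.4.6}$$

## 3. CONVERGENCE THEOREM

**Theorem.** *Let 2.4.1–2.4.5 hold with $\rho\ge1/\omega$, and let*

$$\theta(x^0)\le\frac1{2\omega}. \tag{3.0.1}$$

*In Form E, suppose also that the multipliers generated are nonnegative. Then, in either form, the sequences $\{x^k\}$, $\{\tilde x^k\}$, $\{\hat x^k\}$ exist, and there are $\bar x$ and $\bar\lambda$ such that, for $k\ge0$,*

$$\|x^{k+1}-x^k\|\le\theta(x^k),\qquad \theta(x^{k+1})\le\tfrac14\,\omega\,\|x^{k+1}-x^k\|^2, \tag{3.0.2}$$

$$x^k\in\Omega_0(1/\omega),\qquad x^k\to\bar x\in\Omega_0(1/\omega),\qquad v(x^k)\to0, \tag{3.0.3}$$

$$\lambda^k\to\bar\lambda,\qquad \nabla\psi(x^k,\lambda^k)\to0, \tag{3.0.4}$$

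$$\|x^{k+1}-\bar x\|\le\frac1\omega\Big(\frac12\Big)^{2^k}. \tag{3.0.5}$$

*In Form E, and in Form I if $\phi(x^k)\ge0$ for all $k$, the point $\bar x$ is the unique solution $x^*$ and $\bar\lambda=\lambda^*$.*

In particular, under (P) the printed algorithm satisfies 3.0.2–3.0.5 with $\phi,x^*,\lambda^*$ in place of $v,\bar x,\bar\lambda$. These are the conclusions of Rosen and Kreuser, improved by the factor $\frac14$.

**Proof:** We first study one iteration. Fix $x$ with

$$\|x-x^0\|+\theta(x)<\rho\quad\text{and}\quad\lambda(x)\ge0, \tag{3.0.6}$$

and write $\lambda,J,g,v,\theta$ for the values at $x$. The function $f=\psi(\cdot,\lambda)$ is convex on $E^n$, and $\nabla f(x)=g$. Put $\gamma=\|g\|/M_1$, so that $\theta=R^{1/2}(\beta\|v\|+2\gamma)$.

The minimizer $\lambda$ can be varied within $K$ along any $\mu\in K$, and along $\pm\lambda$. Hence

$$g'J\mu\ge0\quad(\mu\in K),\qquad g'J\lambda=0. \tag{3.0.7}$$

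**Lemma 3.1:** *$M_1I\preceq\nabla^2f\preceq M_2I$ on $\Omega_0(\rho)$.*

Proof: Let $a=\sum_j\lambda_j$. The eigenvalues of $\nabla^2f$ lie between $a\beta_H/C_H$ and $(1+a)\beta_H$, so it suffices to show that $1/\sigma\le a\le m^{1/2}\beta D$.

By 3.0.7, the decomposition $\nabla\phi_0(x)=g-J\lambda$ is orthogonal. Thus $\|J\lambda\|\le D$ and $a\le m^{1/2}\|\lambda\|\le m^{1/2}\beta D$.

Now let $\nabla\phi_j(x)$ be a longest column of $J$, of length $\ell>0$. Move from $x$ a distance $\gamma\le\theta$ in its direction. The slope of $\phi_j$ starts at $\ell$, rises by at least $\gamma\beta_H/C_H=\sigma\|g\|$, and stays at most $D$. Therefore

$$\ell\le D-\sigma\|g\|\le\sigma\big(\|\nabla\phi_0(x)\|-\|g\|\big)\le\sigma\|J\lambda\|\le\sigma a\ell ,$$

which gives $a\ge1/\sigma$. ∎

**Lemma 3.2:** *The set $S=\{z:f(z)\le f(\hat x)\}$ lies within distance $\theta$ of $x$. The point $\tilde x$ and the solution $y$ of Step 2 at $x$ exist, are unique, and belong to $S$.*

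Proof: Put $b=\|\hat x-x\|\le\beta\|v\|\le\theta$. Let $z\in S\cap\Omega_0(\rho)$ and $r=\|z-x\|$. Expanding $f$ about $x$ gives

$$\tfrac12M_1r^2-\|g\|r\le f(z)-f(x)\le f(\hat x)-f(x)\le\|g\|b+\tfrac12M_2b^2 .$$

Hence $(r-\gamma)^2\le\gamma^2+2\gamma b+Rb^2\le(\gamma+R^{1/2}b)^2$, and so

$$r\le2\gamma+R^{1/2}b\le\theta.$$

By 3.0.6, $S$ therefore misses the boundary of $\Omega_0(\rho)$. Since $S$ is convex and contains the interior point $\hat x$, it lies inside $\Omega_0(\rho)$. So the bound holds on all of $S$, and $S$ is compact.

At $\hat x$ the linearization of $\phi$ equals $\phi(x)-v$, so $\hat x$ is feasible in Step 2. The free and the constrained minimization of $f$ may thus both be confined to $S$, where $f$ is continuous and strictly convex. ∎

**Lemma 3.3:** *$\theta(y)\le\frac14\omega s^2$, where $s=\|y-x\|$.*

Proof: The Kuhn–Tucker conditions for Step 2 give $\nabla f(y)=-J\mu$ with $\mu\in K$. Since $g'J\mu\ge0$,

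$$\|\mu\|\le\beta\|J\mu\|\le\beta\|g+J\mu\|=\beta\|\nabla f(x)-\nabla f(y)\|\le\beta M_2s .$$

The vector $\lambda+\mu\in K$ is a candidate for $\lambda(y)$. So, by 2.4.2 and 2.4.6,

$$\|g(y)\|\le\|\nabla\psi(y,\lambda+\mu)\|=\|(J(y)-J)\mu\|\le m^{1/2}\beta_Hs\,\|\mu\|\le\tfrac12\beta M_2^2s^2 .$$

Because $y$ satisfies the linearized constraints, Taylor's theorem gives $|v_j(y)|\le\frac12\beta_Hs^2$, and hence $\|v(y)\|\le\frac14M_2s^2$. Together these yield

$$\theta(y)\le\beta M_2R^{1/2}\big(\tfrac14+R\big)s^2\le\tfrac54\beta M_2R^{3/2}s^2=\tfrac14\omega s^2 .\qquad ∎$$

To finish, let $t_k=2^{-2^k}/\omega$. Then $t_{k+1}=\omega t_k^2$ and $\sum_{i>k}t_i<t_k$. In particular $\sum_{i\ge0}t_i<1/\omega\le\rho$. We claim that

$$\theta(x^k)\le t_k,\qquad\|x^k-x^0\|\le\sum_{i<k}t_i .$$

For $k=0$ this is 3.0.1. If it holds for $k$, then $x^k$ satisfies 3.0.6. Lemmas 3.2 and 3.3 then supply $\tilde x^k$, $x^{k+1}$ and 3.0.2, and the claim for $k+1$ follows.

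Summing the steps proves 3.0.5 and the assertions about $x^k$ in 3.0.3. Since $\theta(x^k)\to0$, both $v(x^k)$ and $g(x^k)$ tend to zero. Hence

$$\lambda^k=J^\dagger(x^k)\big(g(x^k)-\nabla\phi_0(x^k)\big)$$

has a limit $\bar\lambda\ge0$, and $\nabla\psi(\bar x,\bar\lambda)=0$. By Lemma 3.1 in the limit, the convex function $\psi(\cdot,\bar\lambda)$ is strictly convex near $\bar x$, so $\bar x$ is its only minimizer.

In the two cases named in the theorem, $v(x^k)=\phi(x^k)$, and so $\phi(\bar x)=0$. Every feasible $z\ne\bar x$ then satisfies

$$\phi_0(z)\ge\psi(z,\bar\lambda)>\psi(\bar x,\bar\lambda)=\phi_0(\bar x).$$

Thus $\bar x=x^*$, and $\bar\lambda=\lambda^*$ because $J(\bar x)$ has rank $m$. ∎

## 4. EXAMPLES

The following three examples satisfy every printed hypothesis of Rosen and Kreuser and violate their conclusion. Each has $n=2$, $m=1$ and a small parameter $t>0$.

Take $\rho=1/10$, $\beta=D=2$ and $\sigma=4$. For small $t$, both gradients have norm between $\frac12$ and $2$ on $\Omega_0(\rho)$, so 2.4.1, 2.4.4 and 2.4.5 hold. In each example $\phi_1(x^0)>0$, $\phi_1(x^*)=0$ and $\lambda^*=1$. With the printed multiplier $\lambda^0=-J^\dagger\nabla\phi_0$ we have $\theta(x^0)=O(t)$, while $\omega>10$ is independent of $t$. So $\rho\ge1/\omega$, and 3.0.1 holds for small $t$.

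**4.1 An iterate in the interior.** Let

$$\phi_0=-x_1,\qquad\phi_1=x_1+x_1^2-x_1x_2+x_2^2,\qquad x^0=(0,t).$$

Here $x^*=0$. The eigenvalues of $H_1$ are $1$ and $3$, so 2.4.2 and 2.4.3 hold with $\beta_H=C_H=3$. From $\nabla\phi_1(x^0)=(1-t,\,2t)$ we find

$$\lambda^0=\frac1{1-u},\qquad u=\frac{t(1-5t)}{1-t}>0 .$$

At the point $-\frac u3(2,1)$ we have $\nabla\phi_1=(1-u,\,0)$ and $\phi_1=-u(2-u)/3<0$. This point is therefore $\tilde x^0$. Being feasible, it satisfies every linearization of the convex constraint, so $x^1=\tilde x^0$.

The printed theorem now fails on either reading of $J$.

- If the satisfied constraint is kept, as in their 2.4.1, then $\lambda^1=\lambda^0$. Hence $x^k=x^1\ne x^*$ for all $k\ge1$.
- If it is dropped, as in their 2.2, then $\lambda^1=0$ and $\|\nabla\psi(x^1,\lambda^1)\|=1$. Since $\|x^1-x^0\|=O(t)$, the inequality $\theta(x^1)\le\omega\|x^1-x^0\|^2$ is false for small $t$.

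**4.2 A negative multiplier.** In 4.1, change the objective to $\phi_0=x_1$. The printed $\lambda^0$ is now near $-1$. The solution is $x^*=-\frac23(2,1)$, which lies outside $\Omega_0(1/\omega)$.

**4.3 A well-conditioned but nearly flat constraint.** Let

$$\phi_0=-x_1+\tfrac12x_1^2,\qquad\phi_1=x_1+\tfrac t2\|x\|^2,\qquad x^0=(0,1),$$

with $\beta_H=C_H=1$. Then $\operatorname{cond}H_1=1$ and $\lambda^0=1/(1+t^2)>0$, but 2.4.3 fails. The solution $x^*=0$ is at distance $1>1/\omega$ from $x^0$.

## 5. EXTENSION AND COMPARISON

For Form E, the sign condition on the multipliers can be secured by a test at $x^0$. No hypothesis on later iterates then remains.

**Corollary 5.1:** *In Form E, assume 2.4.1–2.4.5 with $\rho\ge1/\omega$, condition 3.0.1, and*

$$\min_j\lambda_j^0\ge3\beta M_2\,\theta(x^0).$$

*Then 3.0.2–3.0.5 hold with $v=\phi$, $\bar x=x^*$ and $\bar\lambda=\lambda^*$.*

Proof: Suppose $\lambda^0,\dots,\lambda^{k-1}\ge0$. The induction of Section 3 then reaches $x^k$, and $\theta$ at least halves at each step, so $\|x^k-x^0\|\le2\theta(x^0)$. Lemma 3.1 at $x^0$ gives

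$$\|\lambda^k-\lambda^0\|=\|J^\dagger(x^k)\nabla\psi(x^k,\lambda^0)\|\le\beta\big(\|g(x^0)\|+2M_2\theta(x^0)\big)\le3\beta M_2\theta(x^0).$$

Hence $\lambda^k\ge0$, and by induction the theorem applies. ∎

Example 4.1 passes this test for small $t$, so Form E converges to $x^*$ there.

Apart from giving $C_H\ge1$, assumption 2.4.3 was used only for the lower bound in Lemma 3.1. When that bound is known on other grounds, the printed condition-number hypothesis suffices.

The original proof reaches $x^{k+1}$ by way of $\tilde x^k$, using two lemmas and four Taylor expansions. It also applies the assumptions at $\tilde x^k$ and $x^{k+1}$ without first placing these points in $\Omega_0(\rho)$. Lemma 3.2 above uses two expansions about $x^k$ and supplies the missing localization. For the quadratic estimate, the original proof derives a multiplier recursion, a projection identity and two auxiliary gradient bounds. In Lemma 3.3 these are replaced by the inequality $g'J\mu\ge0$ and the trial multiplier $\lambda+\mu$.

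Example 4.1 does not affect the theorem of [Robinson, 72]. Robinson subtracts $(\lambda^k)'h^k$ from the objective. Near a strictly complementary solution, the multipliers of his subproblem are then close to $\lambda^*>0$, and the linearized constraints stay active. In Form I the subproblem multiplier $\mu$ is only a correction to $\lambda^k$. Being nonnegative, it cannot undo an overestimate such as $\lambda^0>\lambda^*$ in 4.1.
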